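\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\KKK}{\mathsf{K}}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\dP}{\,\mathrm{d}P}

\begin{document}

\title{\bf Generalized support vector regression:\\ a short proof of the duality theorem}
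\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the duality theorem of Salzo and Suykens for support vector regression in Banach spaces. It covers the whole statement under the original hypotheses: the form of the dual problem, the existence of dual solutions, strong duality, and the optimality conditions. It uses neither the Fenchel-Rockafellar theorem nor the theory of convex integral functionals. The dual objective is computed by monotone convergence, a dual solution comes from one application of the algebraic Hahn-Banach theorem, and the optimality conditions are read off an identity. We also derive the tensor-kernel representation of the dual problem and of the regression function.
\end{abstract}

\section{Introduction}

Support vector regression estimates a function by minimizing an average loss plus a penalty on the coefficients of a linear model \cite{Vap98}. There may be infinitely many coefficients, so one usually works with the dual problem, which has one variable for each observation. A duality theorem is then needed to guarantee that the dual has solutions and that they determine the estimator.

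For Hilbert spaces and a general distribution of the data, optimality conditions were obtained in \cite{DeVito04}. Finite samples are treated by conjugate duality in \cite{Bot11}. Salzo and Suykens \cite[Theorem~3.1]{SS} proved a complete duality theorem for a Banach space of features, a general distribution, and general convex losses and regularizers. It is the basis of their tensor-kernel method. Their proof applies the Fenchel-Rockafellar theorem on a product of three spaces, and then invokes Rockafellar's theorems on conjugation and subdifferentiation under the integral sign \cite[Theorem~21]{Rock74}. The later finite sample version in \cite{SSR} also relies on the Fenchel-Rockafellar theorem.

In this work we prove the theorem without these three results. Two features of the problem make this possible. First, the loss is a continuous function of one real variable. Its conjugate is therefore a supremum over the rationals, which passes through the integral by monotone convergence. Second, the growth condition on the loss bounds the optimal value when the outputs are perturbed within a ball. Any linear minorant of that value is therefore continuous, and the algebraic Hahn-Banach theorem is enough to produce a dual solution.

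The devices we use are classical. The perturbed optimal value is central to Rockafellar's duality theory \cite{Rock74}; see also \cite[Chapter~III]{ET}, where optimality conditions are derived by splitting the duality gap. Obtaining multipliers directly from the algebraic Hahn-Banach theorem is the approach of Simons \cite{Sim07}. The conjugation formula for integrals goes back to \cite{Rock68}, and finite extrema combined with monotone convergence appear in proofs of its general versions \cite{Bui23,Chan21}. Our contribution is to show that, for this theorem, a few lines of each argument replace the general theory.

Section~\ref{sec:basic} lists the textbook facts that we use. Section~\ref{sec:svr} states the duality theorem and compares the new proof with the earlier one. Section~\ref{sec:tensor} deduces the tensor-kernel representation, and Section~\ref{sec:con} concludes. The complete proof of the duality theorem is in Appendix~\ref{sec:proof}.

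\section{Notation and basic facts}
\label{sec:basic}

We write $\F^*$ for the dual of a real Banach space $\F$ and $\pair{w}{v}$ for the value of $v\in\F^*$ at $w\in\F$. The conjugate exponent of $p\in\left[1,+\infty\right[$ is $p^*$. Let $F\colon\F\to\RX$ be convex and \emph{proper}, meaning that $\dom F=\{F<+\infty\}$ is nonempty. Its \emph{conjugate} and its \emph{subdifferential} are
\[
F^*(v)=\sup_{w\in\F}\big(\pair{w}{v}-F(w)\big),\qquad
\partial F(w)=\big\{v\in\F^*~\big\vert~F\geq F(w)+\pair{\cdot-w}{v}\big\}.
\]
These definitions immediately give Young's inequality
\begin{equation}
\label{eq:young}
F(w)+F^*(v)-\pair{w}{v}\geq 0,\quad\text{with equality if and only if } v\in\partial F(w).
\end{equation}

\begin{fact}[{Hahn-Banach \cite[Theorem~III.5]{RS}}]
\label{f:hb}
Let $E$ be a real vector space and let $q\colon E\to\R$ be convex with $q(0)=0$. Then there is a linear functional $\lambda\colon E\to\R$ such that $\lambda\leq q$.\footnote{One extends the zero functional from the subspace $\{0\}$. The version for sublinear majorants also suffices: apply it to $h\mapsto\inf_{t>0}q(th)/t$, which is sublinear and lies between $-q(-h)$ and $q(h)$.}
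\end{fact}

\begin{fact}[{Riesz \cite[Theorem~6.16]{Rud}}]
\label{f:riesz}
Let $P$ be a probability measure and let $p\in\left[1,+\infty\right[$. Every bounded linear functional on $L^p(P)$ has the form $h\mapsto\int uh\dP$ with $u\in L^{p^*}(P)$.
\end{fact}

In the duality theorem, the next fact serves only to write one optimality condition in the form chosen in \cite{SS}.

\begin{fact}[{\cite[Theorem~2.4.4(iv)]{Zali02}}]
\label{f:inv}
Let $\F$ be reflexive and let $F\colon\F\to\RX$ be proper, convex, and lower semicontinuous. Then $v\in\partial F(w)$ if and only if $w\in\partial F^*(v)$.
\end{fact}

\section{Duality for SVR in Banach spaces of features}
\label{sec:svr}

We consider the problem
\begin{equation}
\label{eq:main}
\min_{(w,b)\in\F\times\R}\ \gamma\int_{\XC\times\YC}L\big(y-\pair{w}{\Phi(x)}-b\big)\dP(x,y)+G(w)
\end{equation}
under the hypotheses of \cite{SS}:
\begin{description}
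\item[A1] $P$ is a probability measure on $\XC\times\YC$, where $\YC\subset\R$. The real Banach space $\F$ is separable and reflexive, and the feature map $\Phi\colon\XC\to\F^*$ is measurable. The loss $L\colon\R\to\R_+$ is convex. The regularizer $G\colon\F\to\RX$ is proper, convex, and lower semicontinuous. Finally, $\gamma>0$ and $p\in\left[1,+\infty\right[$.
\item[A2] There are $a,c\geq0$ such that $L(t)\leq a+c\abs{t}^p$ for every $t\in\R$.
\item[A3] The functions $(x,y)\mapsto y$ and $(x,y)\mapsto\norm{\Phi(x)}$ belong to $L^p(P)$.
\end{description}

From now on $y$ and $\Phi$ are regarded as functions on $\XC\times\YC$, and all integrals are over this set. For $(w,b)\in\F\times\R$ and $u\in L^{p^*}(P)$ we put
\[
e_{w,b}=y-\pair{w}{\Phi}-b\in L^p(P),\qquad \Phi_u=\int u\Phi\dP\in\F^*.
\]
Here $\Phi_u$ is the functional $w\mapsto\int u\pair{w}{\Phi}\dP$, which is bounded by {\bf A3} and H\"older's inequality. Thus
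\begin{equation}
\label{eq:pairing}
\int u\,e_{w,b}\dP=\int yu\dP-\pair{w}{\Phi_u}-b\int u\dP.
\end{equation}
Treating the residual as a separate variable $e\in L^p(P)$ leads to the Lagrangian
\[
\Lambda(w,b,e;u)=G(w)+\gamma\int L(e)\dP+\int u\,(e_{w,b}-e)\dP.
\]
The \emph{dual problem} is to minimize $-\inf_{w,b,e}\Lambda(w,b,e;u)$ over $u\in L^{p^*}(P)$.\footnote{This is the Fenchel-Rockafellar dual of \cite{SS}. The objective there is $F^*(B^*u)-\int yu\dP$, with $F(w,b,e)=G(w)+\gamma\int L(e)\dP$ and $B(w,b,e)=\pair{w}{\Phi}+b+e$. It equals $-\inf_{w,b,e}\Lambda$ by the definition of $F^*$.}

\begin{theorem}[{Salzo and Suykens \cite[Theorem~3.1]{SS}}]
\label{thm:main}
Under {\bf A1}--{\bf A3}, problem \eqref{eq:main} is equivalent to
\begin{equation}
\tag{$\mathcal{P}$}
\left[
\begin{aligned}
&\min_{(w,b,e)\in\F\times\R\times L^p(P)}\ \gamma\int L(e)\dP+G(w)\\
&\text{subject to }\ y-\pair{w}{\Phi}-b=e\quad P\text{-a.e.},
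\end{aligned}
\right.
\end{equation}
whose dual problem is
\begin{equation}
\tag{$\mathcal{D}$}
\left[
\begin{aligned}
&\min_{u\in L^{p^*}(P)}\ G^*\bigg(\int u\Phi\dP\bigg)+\gamma\int L^*\Big(\frac{u}{\gamma}\Big)\dP-\int yu\dP\\
&\text{subject to }\int u\dP=0.
\end{aligned}
\right.
\end{equation}
Problem $(\mathcal{D})$ has a solution, and $\inf(\mathcal{P})=-\min(\mathcal{D})$. Moreover, $(w,b,e)\in\F\times\R\times L^p(P)$ solves $(\mathcal{P})$ and $u\in L^{p^*}(P)$ solves $(\mathcal{D})$ if and only if
\begin{equation}
\label{eq:opt}
\begin{cases}
w\in\partial G^*\big(\int u\Phi\dP\big)\\[0.5ex]
\int u\dP=0\\[0.5ex]
u/\gamma\in\partial L(e)\quad P\text{-a.e.}\\[0.5ex]
y-\pair{w}{\Phi}-b=e\quad P\text{-a.e.}
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\
\label{rmk:hyp}
\begin{enumerate}[$(i)$]
\item The primal infimum need not be attained. It may even be $-\infty$, as for $\F=\R$, $\Phi=0$, and $G(w)=w$. In that case the theorem says that every feasible $u$ solves $(\mathcal{D})$ with value $+\infty$, and that \eqref{eq:opt} has no solution. The proof covers both situations.
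\item The proof does not use the separability of $\F$. Reflexivity and the lower semicontinuity of $G$ enter only in its last sentence. So the theorem holds for every Banach space $\F$ and every proper convex $G$, provided that the first condition in \eqref{eq:opt} is written as $\Phi_u\in\partial G(w)$.
\item\label{rmk:finite} Assumption {\bf A2} is used only to ensure that $\int L(e)\dP$ is finite on $L^p(P)$ and that one linear functional on $L^p(P)$ is bounded. Both properties are automatic when $\XC\times\YC$ is finite, so {\bf A2} can then be dropped.
\end{enumerate}
\end{remark}

\begin{remark}
Each of the three steps in Appendix~\ref{sec:proof} removes one of the results on which the proof in \cite{SS} depends.
\begin{enumerate}[$(i)$]
\item Step~1 computes the dual by testing $\Lambda$ on an explicit sequence of simple functions. It replaces the conjugation theorem \cite[Theorem~21(a)]{Rock74}, and needs no normal integrands, measurable selection theorem, or essential infima.
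\item Step~2 finds a dual solution as a linear minorant of a real-valued convex function. It replaces the Fenchel-Rockafellar theorem under an interiority condition \cite[Corollary~2.8.5]{Zali02}, which rests on a Baire category argument. No continuity or closedness property of the objective has to be checked.
\item Step~3 writes the duality gap as a sum of two nonnegative terms. It replaces subdifferentiation under the integral sign \cite[Theorem~21(c)]{Rock74}.
\end{enumerate}
The proof in \cite{SS} could also be shortened by using the Fenchel-Rockafellar theorem under a continuity condition \cite[Chapter~III]{ET}. That avoids the category argument, but it still calls on a general duality theorem, the continuity of the risk on $L^p(P)$, and the conjugation theorem for integrals.
\end{remark}

\section{The tensor-kernel form of the dual}
\label{sec:tensor}

We now recover the kernel representation of \cite{SS}. Related tensors appear in the work of Xu and Ye \cite{XuYe}. Let $\KK$ be a nonempty countable set, let $m\geq2$ be an even integer, and let $r=m/(m-1)$. Take $\F=\ell^r(\KK)$ and $\Phi(x)=(\phi_k(x))_{k\in\KK}\in\ell^m(\KK)$. Let $L,\varphi\colon\R\to\R_+$ be convex, with $\varphi$ even and $\argmin\varphi=\{0\}$, and put $G=\varphi\circ\norm{\cdot}_r$. For a sample $(x_i,y_i)_{1\leq i\leq n}$ the primal problem is
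\begin{equation}
\tag{$\mathcal{P}_n$}
\left[
\begin{aligned}
&\min_{(w,b,e)\in\ell^r(\KK)\times\R\times\R^n}\ \frac{\gamma}{n}\sum_{i=1}^nL(e_i)+\varphi(\norm{w}_r)\\
&\text{subject to }\ y_i-\pair{w}{\Phi(x_i)}-b=e_i\quad(1\leq i\leq n).
\end{aligned}
\right.
\end{equation}
The \emph{tensor kernel} and the associated form on $\R^n$ are
\[
K(x'_1,\dots,x'_m)=\sum_{k\in\KK}\phi_k(x'_1)\cdots\phi_k(x'_m),\qquad
\KKK[u]=\sum_{i_1,\dots,i_m=1}^nK(x_{i_1},\dots,x_{i_m})u_{i_1}\cdots u_{i_m}.
\]
The series converges absolutely, because $\abs{a_1\cdots a_m}\leq\sum_j\abs{a_j}^m$. For $s\in\ell^m(\KK)$ we set $J_m(s)=(s_k^{m-1})_{k\in\KK}\in\ell^r(\KK)$.

\begin{theorem}[{\cite[Theorem~4.6 and Proposition~4.10]{SS}}]
\label{thm:tensor}
The dual of $(\mathcal{P}_n)$ is
\begin{equation}
\tag{$\mathcal{D}_n$}
\left[
\begin{aligned}
&\min_{u\in\R^n}\ \varphi^*\Big(\frac1n\KKK[u]^{1/m}\Big)+\frac{\gamma}{n}\sum_{i=1}^nL^*\Big(\frac{u_i}{\gamma}\Big)-\frac1n\sum_{i=1}^ny_iu_i\\
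&\text{subject to }\sum_{i=1}^nu_i=0.
\end{aligned}
\right.
\end{equation}
It has a solution, and $\inf(\mathcal{P}_n)=-\min(\mathcal{D}_n)$. Feasible points $(w,b,e)$ and $u$ are both optimal if and only if $u_i/\gamma\in\partial L(e_i)$ for every $i$ and
\begin{equation}
\label{eq:w}
w=\xi\,J_m\bigg(\sum_{i=1}^nu_i\Phi(x_i)\bigg)\quad\text{for some}\quad
\xi\in\frac{\partial\varphi^*\big(\frac1n\KKK[u]^{1/m}\big)}{\KKK[u]^{1/r}},
\end{equation}
where we take $\xi=0$ if $\KKK[u]=0$. For such optimal points and every $x\in\XC$,
\begin{equation}
\label{eq:eval}
\pair{w}{\Phi(x)}=\xi\sum_{i_1,\dots,i_{m-1}=1}^nK(x_{i_1},\dots,x_{i_{m-1}},x)\,u_{i_1}\cdots u_{i_{m-1}}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} and Remark~\ref{rmk:hyp}\ref{rmk:finite} with inputs $\{1,\dots,n\}$, outputs $\{y_1,\dots,y_n\}$, feature map $i\mapsto\Phi(x_i)$, and $P$ uniform on the pairs $(i,y_i)$. Then $L^p(P)=\R^n$, even if the sample has repetitions, and $\Phi_u=s/n$ with $s=\sum_iu_i\Phi(x_i)$. Since $m$ is even, expanding the powers gives $\norm{s}_m^m=\sum_ks_k^m=\KKK[u]$.

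It remains to compute $G^*(s/n)$ and $\partial G^*(s/n)$. By \eqref{eq:young} and Fact~\ref{f:inv}, the subdifferential of $G^*$ or $\varphi^*$ at a point is the set of maximizers in the supremum that defines its value there. If $s=0$, then $G^*(0)=-\varphi(0)=\varphi^*(0)$ and $\partial G^*(0)=\argmin G=\{0\}$.

If $s\neq0$, put $\sigma=\KKK[u]^{1/m}/n$ and $d=J_m(s)/\KKK[u]^{1/r}$. By H\"older's inequality and its equality case, the maximum of $\pair{w}{s/n}$ subject to $\norm{w}_r=t$ is $t\sigma$, and it is attained only at $w=td$. Since $\varphi$ is even and $\sigma>0$, the function $t\mapsto t\sigma-\varphi(t)$ is strictly smaller at a negative $t$ than at $-t$. Hence
\[
G^*(s/n)=\sup_{t\geq0}\big(t\sigma-\varphi(t)\big)=\varphi^*(\sigma)
\qquad\text{and}\qquad
\partial G^*(s/n)=\partial\varphi^*(\sigma)\,d.
\]
This gives $(\mathcal{D}_n)$ and \eqref{eq:w}. Expanding $s_k^{m-1}$ in $\pair{w}{\Phi(x)}=\xi\sum_ks_k^{m-1}\phi_k(x)$ gives \eqref{eq:eval}.
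\end{proof}

\section{Conclusion}
\label{sec:con}

We have obtained the duality theorem for support vector regression in Banach spaces, in full generality, from the Hahn-Banach theorem, the description of the dual of $L^p$, and monotone convergence. The argument takes place in the space of residuals, which explains why the geometry of the feature space plays no role in strong duality. For the tensor-kernel representation, the only further ingredient is the equality case of H\"older's inequality.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Put $\ell=\gamma L$, so that $\ell^*=\gamma L^*(\cdot/\gamma)$ and $\partial\ell=\gamma\,\partial L$. The functional $R(e)=\int\ell(e)\dP$ is convex on $L^p(P)$, and {\bf A2} gives $0\leq R(e)\leq\gamma(a+c\norm{e}_p^p)$. The constraint in $(\mathcal{P})$ says that $e=e_{w,b}$, so $(\mathcal{P})$ is equivalent to \eqref{eq:main}. Let $\mu\in\left[-\infty,+\infty\right[$ be their common infimum. Let $D(u)$ be the objective of $(\mathcal{D})$ if $\int u\dP=0$, and $+\infty$ otherwise.

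\medskip
\noindent\emph{Step 1: the dual problem.}
Fix $u\in L^{p^*}(P)$ and enumerate the rationals as $t_0=0,t_1,t_2,\dots$. At each point of $\XC\times\YC$, let $e_N$ be the first of $t_0,\dots,t_N$ at which $tu-\ell(t)$ is largest. Then $e_N$ is a measurable simple function. Since $\ell$ is continuous,
\[
ue_N-\ell(e_N)=\max_{k\leq N}\big(t_ku-\ell(t_k)\big)
\]
increases pointwise from the constant $-\ell(0)$ to $\ell^*(u)$. As $ue-\ell(e)\leq\ell^*(u)$ for every $e$, monotone convergence yields
\[
\sup_{e\in L^p(P)}\int\big(ue-\ell(e)\big)\dP=\int\ell^*(u)\dP\in\RX.
\]
By \eqref{eq:pairing},
\[
-\Lambda(w,b,e;u)=\big(\pair{w}{\Phi_u}-G(w)\big)+b\int u\dP+\int\big(ue-\ell(e)\big)\dP-\int yu\dP.
\]
Taking the supremum in $w$, $b$, and $e$ separately, we get
\begin{equation}
\label{eq:D}
-\inf_{w,b,e}\Lambda(w,b,e;u)=D(u).
\end{equation}
So the dual problem is $(\mathcal{D})$. Restricting the infimum to $e=e_{w,b}$ shows that $D\geq-\mu$.

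\medskip
\noindent\emph{Step 2: a dual solution.}
We need a feasible $u$ with $D(u)\leq-\mu$. If $\mu=-\infty$, take $u=0$. Otherwise fix $w_0\in\dom G$ and define, for $h\in L^p(P)$,
\[
V(h)=\inf_{w,b}\big(G(w)+R(e_{w,b}+h)\big),\qquad M(h)=G(w_0)+R(e_{w_0,0}+h).
\]
The expression under the infimum is jointly convex in $(w,b,h)$, and it is at least $\mu$ at the midpoint of $(w,b,h)$ and $(w_0,0,-h)$. Therefore
\[
2\mu-M(-h)\leq V(h)\leq M(h).
\]
Thus $V$ is real-valued. It is convex, being a partial infimum of a jointly convex function, and $V(0)=\mu$. Fact~\ref{f:hb} gives a linear functional $\lambda\leq V-\mu$. Since $\lambda\leq M-\mu$ and $M$ is bounded on the unit ball, $\lambda$ is bounded. By Fact~\ref{f:riesz} it is represented by some $u\in L^{p^*}(P)$. For any $(w,b,e)$, the choice $h=e-e_{w,b}$ now gives
\[
\int u\,(e-e_{w,b})\dP\leq V(e-e_{w,b})-\mu\leq G(w)+R(e)-\mu,
\]
that is, $\Lambda(w,b,e;u)\geq\mu$. By \eqref{eq:D}, $D(u)\leq-\mu<+\infty$. Hence $u$ is feasible, it solves $(\mathcal{D})$, and $\min(\mathcal{D})=-\mu$.

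\medskip
\noindent\emph{Step 3: the optimality conditions.}
The second and fourth conditions in \eqref{eq:opt} say that $u$ and $(w,b,e)$ are feasible, so we may assume them. Then \eqref{eq:pairing} reads $\int yu\dP=\pair{w}{\Phi_u}+\int ue\dP$, whence
\begin{equation}
\label{eq:gap}
G(w)+R(e)+D(u)=\big[G(w)+G^*(\Phi_u)-\pair{w}{\Phi_u}\big]+\int\big[\ell(e)+\ell^*(u)-ue\big]\dP.
\end{equation}
No term here equals $-\infty$. By Step~2, both points are optimal if and only if equality holds throughout $G(w)+R(e)\geq\mu\geq-D(u)$, that is, if and only if the left side of \eqref{eq:gap} is zero. By \eqref{eq:young}, both brackets are nonnegative, and the right side is zero if and only if $\Phi_u\in\partial G(w)$ and $u\in\partial\ell(e)$ $P$-a.e. The latter is the third condition in \eqref{eq:opt}, and by Fact~\ref{f:inv} the former is the first.\qed

\end{document}
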